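# Noise-Range Lower Bounds for Plug-and-Play Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play (PnP) methods reach the image prior only through a denoiser. Park et al. recently found that their stochastic generative PnP (SGPnP) fills large holes only when the denoiser may be called at high noise levels. We show that, in the worst case, this reflects a limit on what low-noise denoisers reveal. Consider a hole of $d$ pixels with values in $[-1,1]$. Suppose an adaptive randomized algorithm calls the *exact* minimum mean squared error (MMSE) denoiser at no more than $m$ noise levels, none above $\sigma\ge1$. We construct priors on which it needs $\exp(\Omega(d/(m\sigma^2)))/\mathrm{poly}(d)$ calls, although two SGPnP iterations started at level $\sqrt d$ fill the hole with high probability. An extrapolation algorithm shows that the exponent is optimal up to a factor $O(\log(2m\sigma^2))$. The benefit of many levels requires exponentially precise replies: without them, the optimal exponent is $\Theta(d/\sigma^2)$. SGPnP with injected noise bounded away from zero obeys this larger lower bound even when its denoiser is exact.

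## 1 Introduction

When measurements say nothing about a large part of an image, a reconstruction method must obtain that part from the prior. PnP methods [2, 3] do so by calling a denoiser. Their power therefore depends on what can be learned from a limited number of calls.

Park et al. [1] introduced SGPnP, which injects noise before applying a diffusion denoiser. Assuming an exact MMSE denoiser and further regularity, they give guarantees of strict saddle avoidance and of stationarity under annealing. These guarantees place no condition on the level at which annealing starts. Their experiments depend on it strongly. In box inpainting, from an input at 18.17 dB, the same algorithm and network reach 18.27 dB when restricted to low noise and 25.21 dB with the wide range.

The failure at low noise could come from training error, or from an algorithm that makes poor use of its denoiser. Both explanations are plausible, since the exact denoiser at a single level determines the whole prior. This paper removes both sources of difficulty and asks how much noise range is still needed. For pixels in $[-1,1]$ and a noise cap $\sigma\ge1$, we prove the following, up to factors polynomial in $d$.

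- **A lower bound for exact denoisers:** Every algorithm that uses at most $m$ levels needs $\exp(\Omega(d/(m\sigma^2)))$ calls in the worst case. The levels may be chosen adaptively, and one completion may carry over 99% of the prior mass (Theorem 1).
- **A nearly matching algorithm:** Exact denoisers at $m$ low levels reproduce the denoiser at any higher level, with an exponent that matches up to a factor $O(\log(2m\sigma^2))$ (Theorem 2). The noise variance, the number of levels and the logarithm of the number of calls thus trade against each other multiplicatively.
- **The role of precision:** An exponentially small error in the replies raises the exponent to $\Theta(d/\sigma^2)$, for any number of levels (Theorems 2 and 3).
- **A threshold for SGPnP:** On our examples, with exact denoisers and injected noise bounded away from zero, polynomially many iterations require a conditioning level $\Omega(\sqrt{d/\log d})$. Level $\sqrt d$ suffices (Theorem 4).

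## 2 Background

**Inpainting with MMSE Denoisers.** For a prior $p$ and a noise level $s>0$, the MMSE denoiser is

$$
\mathsf D_s(z)=\frac{\int u\,e^{-\|z-u\|^2/(2s^2)}\,dp(u)}{\int e^{-\|z-u\|^2/(2s^2)}\,dp(u)} .
$$

We write $\mathsf D_\infty$ for the mean of $p$. In our examples the $d$ missing pixels are independent of the observed ones, whose law is arbitrary. The denoiser then acts separately on the two groups, and the measurements carry no information about the hole. We therefore keep only the missing coordinates.

**Stochastic PnP Reconstruction.** Noise injection before denoising was developed in SNORE [4] and extended in [1] to diffusion priors and several splitting schemes. The data-consistency step leaves missing pixels unchanged. Inside the hole, the ADMM, PGM and RED versions of SGPnP all reduce to

$$
x_0=0,\qquad x_{k+1}=(1-\tau_k)x_k+\tau_k\,\mathsf D_{\sigma_k^{\rm cond}}\big(x_k+\sigma_k^{\rm inject}n_k\big),\tag{1}
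$$

with independent $n_k\sim\mathcal N(0,I)$. We consider $\tau_k\in(0,1]$; ADMM has $\tau_k=1$. The analyses in [1, 4], and Hurault's analysis of annealed schedules [5], concern stationary points.

**The Need for High Noise.** Song and Ermon [6] recommend a largest noise level comparable to the diameter of the data. Wenliang and Kanagawa [7] show that score-based methods can miss isolated components and their weights. These arguments concern particular procedures and do not bound the cost of arbitrary algorithms.

**Query Lower Bounds.** Xun and Price [8] prove that a sampler with approximate scores and a polynomial budget must visit $\widetilde\Omega(\sqrt d)$ levels. Wang and Zhang [9] and Chen et al. [10] determine the optimal trade-off between calls and score error. Their lower bounds hide information inside the permitted error. Lower bounds for scores known to be exact are raised as open questions in [9, 11]. Gupta et al. [12] prove computational hardness of posterior sampling under a cryptographic assumption.

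Our setting differs in two ways. The noise level is capped, and our main lower bound permits no oracle error.

## 3 Proposed Constructions

### 3.1 Denoiser Calls as Linear Measurements

Write $\mu(\varphi)=\int\varphi\,d\mu$. To a call $(z,s)$ we associate $d+1$ *test functions*,

$$
\varphi_0(u)=\exp\Big(\frac{\langle z,u\rangle}{s^2}-\frac{\|u\|^2}{2s^2}\Big),\qquad \varphi_r(u)=u_r\,\varphi_0(u)\quad(1\le r\le d).\tag{2}
$$

If $p$ is proportional to $\mu$, the reply has coordinates $\mu(\varphi_r)/\mu(\varphi_0)$.

Making a signal small does not hide it from an exact oracle. Denoisers are analytic, so one generic call identifies a prior within any given countable family. We therefore cover the signal with continuously distributed random weights, at locations that few test functions cannot separate from it.

### 3.2 Midpoint Decoys

**Candidates.** Fix $\sigma\ge1$ and $1\le m\le d$, and set

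$$
b=\lfloor d/m\rfloor,\qquad N=\big\lfloor e^{\,b/(32\sigma^2)}\big\rfloor .\tag{3}
$$

Choose $c_1,\dots,c_N\in\{-1,1\}^b$ with $\langle c_i,c_j\rangle\le b/2$ for $i\ne j$. They exist because, by Hoeffding's inequality, a random pair violates the condition with probability at most $e^{-b/8}$. The midpoints $c_{ij}=(c_i+c_j)/2$ satisfy

$$
\|c_{ii}\|^2=b,\qquad \|c_{ij}\|^2\le 3b/4\quad(i\ne j).\tag{4}
$$

Split the hole into $m$ blocks of $b$ pixels, and set any remaining pixels to zero. For a label $\lambda=(i;j_1,\dots,j_m)\in[N]^{m+1}$, define

$$
u(\lambda)=(c_{ij_1},\dots,c_{ij_m},0),\qquad h(\lambda)=\#\{l:j_l\ne i\}.
$$

Labels with $h=0$ give the *candidates* $a_i=(c_i,\dots,c_i,0)$. Distinct candidates are at least $\sqrt{mb}\ge\sqrt{d/2}$ apart. The other labels give the *decoys*.

**Weights.** Let the $\xi_\lambda$ be independent standard Gaussians. With $\theta=1/(4mN^3)$, put

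$$
\mu_0=\sum_{h(\lambda)\ge1}\theta^{h(\lambda)}\Big(1+\frac{\xi_\lambda}{\sqrt d}\Big)\delta_{u(\lambda)},\qquad \mu_i=\delta_{a_i}+\mu_0 .\tag{5}
$$

The hard prior is proportional to $\mu_J$, where $J$ is uniform on $[N]$ and independent of $\xi$.

**Why the decoys work.** The decoys have almost no prior mass. They are closer to the origin than the candidates, however, so the factor $e^{-\|u\|^2/(2s^2)}$ strongly favours them at low noise. The other factor in (2) has rank one on midpoints:

$$
e^{\langle w,c_{ij}\rangle}=e^{\langle w,c_i\rangle/2}\,e^{\langle w,c_j\rangle/2}.
$$

A few calls at one level thus produce low-rank matrices, in which most diagonal entries are controlled by off-diagonal ones. One block hides the candidates from one level, and the tensor product of $m$ blocks hides them from $m$ levels.

The conflict between low rank and a dominant diagonal is classical [13]. Its use on midpoints is in the spirit of Croot, Lev and Pach [14].

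### 3.3 Extrapolation in the Noise Level

The heat equation expresses derivatives of the denoiser in the noise level through its spatial derivatives; compare the score Fokker–Planck equation in [17]. We use this to compute $k$ derivatives at each of $m$ nearby levels. Hermite interpolation then gives about $mk$ derivatives at a single level. About $d/\sigma^2$ derivatives suffice to reach every higher level, while the number of calls is exponential only in $k$.

## 4 Theoretical Analysis

We first treat arbitrary algorithms with exact denoisers, then inexact denoisers, and finally SGPnP.

**Definition 1.** A *$(T,m,\sigma)$-algorithm* makes at most $T$ denoiser calls, at no more than $m$ distinct levels, all in $(0,\sigma]$. It has no other access to the prior. It may use randomness and unlimited measurable computation, and may choose its inputs and levels adaptively.

By stopping the algorithm if necessary, we may assume that it respects these limits on every sequence of replies.

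**Assumption 1.** The prior $p$ is supported on $[-1,1]^d$ and has an atom $a$ with $p(\{a\})\ge1-\alpha$, where $\alpha\le0.01$.

An algorithm *succeeds* if its output satisfies $\|\hat x-a\|\le\sqrt d/3$. Assumption 1 makes the problem statistically trivial, since the hole nearly always has the same content. Any difficulty comes from extracting that content from the denoiser.

### 4.1 Exact denoisers

**Theorem 1.** *Let $\sigma\ge1$ and $1\le m\le d$, and define $N$ by (3). There is a random, finitely supported prior, satisfying Assumption 1 with $\alpha\le1/N$, on which every $(T,m,\sigma)$-algorithm with exact replies succeeds with probability at most*

$$
\frac{4d\,(T+d)}{N}.
$$

Appendix A contains all proofs. The algorithm may know the entire construction except $J$ and $\xi$. The theorem covers, for example, any staged annealing method with $m$ stages and $T$ inner calls in total.

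The next theorem does not require Assumption 1.

**Theorem 2.** *Let $p$ be any prior on $[-1,1]^d$. Let $\sigma>0$, $s\in[\sigma,\infty]$, $z\in\mathbb R^d$ and $\varepsilon\in(0,1)$.*

*(a) For every $m\ge1$, a deterministic $(T,m,\sigma)$-algorithm with exact replies computes $\mathsf D_s(z)$ to within $\varepsilon\sqrt d$, where*

$$
T=m\binom{d+2k}{2k},\qquad k=\Big\lceil\frac{M+1}{m}\Big\rceil,\qquad M=\Big\lceil\frac d{\sigma^2}+\log\frac4\varepsilon\Big\rceil .
$$

*Its levels can be confined to an arbitrarily short interval ending at $\sigma$.*

*(b) If $\sigma\ge1$, a randomized algorithm reaches the same accuracy with probability at least $2/3$, using $e^{d/\sigma^2}\mathrm{poly}(d,1/\varepsilon)$ calls at the single level $\sigma$. It tolerates reply errors of norm at most $c\,\varepsilon/\sqrt{d+\log(1/\varepsilon)}$, for an absolute constant $c>0$.*

Let $T^*(d,m,\sigma)$ be the least $T$ for which some $(T,m,\sigma)$-algorithm with exact replies succeeds with probability at least $2/3$ on every prior satisfying Assumption 1.

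**Corollary 1.** *There is an absolute constant $C$ such that, for $d\ge2$, $\sigma\ge1$ and $1\le m\le d$,*

$$
\frac{d}{64\,m\sigma^2}-C\log d\;\le\;\log T^*\;\le\;\frac d{\sigma^2}\min\Big\{1,\frac{C\log(2m\sigma^2)}{m}\Big\}+C\log d .
$$

A polynomial budget therefore requires $m\sigma^2=\Omega(d/\log d)$, and $m\sigma^2\ge d$ suffices. For bounded $m$, the leading terms agree up to a constant. For a cap below $1$, such as the value $0.192$ in [1], all our lower bounds apply with $\sigma=1$.

**Smooth priors and MAP estimation.** The atoms are not essential. Convolve $p$ with $\mathcal N(0,\varsigma^2I)$, where $0<\varsigma\le\min\{1,\sqrt d/12\}$. The new denoiser at level $s$ is

$$
\frac{\varsigma^2z+s^2\,\mathsf D_{\sqrt{s^2+\varsigma^2}}(z)}{s^2+\varsigma^2}.
$$

Every global mode of the new density lies within $\varsigma$ of $a$, because $we^{-1/2}+1-w<w$ for $w=p(\{a\})\ge0.99$. Hence Theorem 1, with $\sqrt2\sigma$ replacing $\sigma$ in (3), also applies to finding a maximum a posteriori (MAP) estimate to within $\sqrt d/4$ under a Gaussian mixture prior. This limits any attempt to strengthen the stationarity guarantee of [1] to global optimality.

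### 4.2 Finite precision

The algorithm of Theorem 2(a) is numerically unstable. The next result shows that this cannot be avoided.

**Theorem 3.** *Let $\sigma\ge1$ and $N=\lfloor e^{d/(32\sigma^2)}\rfloor\ge100$. There are priors $p_1,\dots,p_N$ satisfying Assumption 1 with $\alpha=1/N$, and an approximate denoiser for each, with the following properties.*

- *The denoiser error has norm at most $2\sqrt d/N$ at every input and every level $s\le\sigma$.*
- *For uniform $J$, any algorithm making $T$ calls at levels in $(0,\sigma]$ succeeds on $p_J$ with probability at most $(T+1)/N$.*

Combined with Theorem 2(b), this gives the exponent $\Theta(d/\sigma^2)$, up to an additive $O(\log d)$, for every error tolerance between $2\sqrt d/N$ and a small constant times $d^{-1/2}$. The number of levels no longer matters.

### 4.3 Noise range in SGPnP

Injected noise erases the exponentially small differences on which extrapolation relies. SGPnP therefore obeys the larger lower bound even with an exact denoiser.

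**Theorem 4.** *Run (1) with exact denoisers and a deterministic schedule with $\tau_k\in(0,1]$.*

*(a) Let $\sigma$, $N$ and $p_J$ be as in Theorem 3. If $\sigma_k^{\rm cond}\le\sigma$ and $\sigma_k^{\rm inject}\ge s_0>0$ for all $k$, then $x_K$ succeeds with probability at most*

$$
\frac{K+1+K\sqrt d/s_0}{N}.
$$

*(b) Let $p$ satisfy Assumption 1. Take $\tau_k=\tau$, $q=1-\tau/2$ and $\sigma_k^{\rm cond}=\sigma_k^{\rm inject}\ge\sqrt d\,q^{k/2}$. Then $\|x_K-a\|\le q^K\sqrt d$ with probability at least $1-60\alpha/(\tau q^K)$.*

Part (a) allows any number of levels and includes the decoupled schedules of [1]. Part (b) includes log-uniform annealing. With $\tau=1$ and $K=2$, it solves every instance of Theorems 1 and 3 with probability at least $1-240/N$.

## 5 Conclusion

We determined, up to a logarithmic factor in the exponent, the worst-case cost of replacing a high-noise denoiser by exact denoisers at $m$ levels below a cap $\sigma\ge1$. A narrow range can be compensated by many calls, or by many levels evaluated to exponential precision. SGPnP with non-negligible injected noise cannot use the second option. These results give a worst-case counterpart to the noise-range ablation in [1].

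Our priors have exponentially many decoys, and we make no claim that natural images resemble them. We leave open the logarithmic gap in Corollary 1 and the sharp dependence on $\sigma$ as $\sigma\to0$.

## Appendix A: Detailed Proofs

### A.1 Lower bound for exact denoisers

The first lemma is a stopped form of the Gaussian conditioning argument used in adaptive sensing and in matrix–vector query lower bounds [15, 16].

**Lemma 1.** *Let $\mu_0=\bar\mu+\sum_\lambda w_\lambda\xi_\lambda\delta_{u_\lambda}$, where $\bar\mu$ is a fixed finitely supported measure, the sum is finite, and the $\xi_\lambda$ are independent standard Gaussians. Put $\|\varphi\|_*^2=\sum_\lambda w_\lambda^2\varphi(u_\lambda)^2$. A deterministic procedure adaptively chooses a bounded number of functions and observes their integrals against $\mu$. Let $\mathcal V$ be the span of these functions, and let*

$$
L=\sup\{\varphi(a)^2:\varphi\in\mathcal V,\ \|\varphi\|_*\le1\}\in[0,\infty].
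$$

*Write $P_0$ and $P_a$ for the laws of the transcript when $\mu=\mu_0$ and $\mu=\mu_0+\delta_a$. For every transcript event $E$ and every $\kappa>0$,*

$$
P_a(E)\le P_0(E)+P_0(L>\kappa)+\sqrt\kappa/2 .
$$

*Proof.* Apply Gram–Schmidt to the chosen functions in the seminorm $\|\cdot\|_*$, keeping residuals of seminorm zero. This gives orthogonal functions $\psi_1,\psi_2,\dots$ with the same successive spans and with $\|\psi_t\|_*\in\{0,1\}$. Each $\psi_t$ is determined by earlier replies. The $t$-th reply is equivalent to $Y_t=(\mu-\bar\mu)(\psi_t)$.

We have $(\mu_0-\bar\mu)(\psi_t)=\langle\xi,v_t\rangle$, where the vectors $v_t=(w_\lambda\psi_t(u_\lambda))_\lambda$ are orthogonal. Given the earlier replies, the component of $\xi$ orthogonal to $v_1,\dots,v_{t-1}$ is still standard Gaussian. Hence the conditional law of $Y_t$ is $\mathcal N(0,\|\psi_t\|_*^2)$ under $P_0$ and $\mathcal N(\psi_t(a),\|\psi_t\|_*^2)$ under $P_a$.

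Let $L_t$ be the value of $L$ for the first $t$ functions. It is infinite if some $r\le t$ has $\|\psi_r\|_*=0$ and $\psi_r(a)\ne0$. Otherwise it equals $\sum_{r\le t}\psi_r(a)^2$. The sequence $L_t$ is nondecreasing, and $L_t$ is known before $Y_t$ is observed.

Define a third law $P'$ by giving $Y_t$ the conditional mean $\psi_t(a)\mathbf 1\{L_t\le\kappa\}$ and the same variance. Then $P'$ and $P_a$ agree on subsets of $\{L\le\kappa\}$, so

$$
P_a(E)\le P'(E\cup\{L>\kappa\}).
$$

Under $P'$, nonzero means occur only at steps of unit variance, and their squares sum to at most $\kappa$. The chain rule gives $\mathrm{KL}(P'\|P_0)\le\kappa/2$. Pinsker's inequality completes the proof. ∎

For the measure (5), the seminorm is

$$
\|\varphi\|_*^2=\frac1d\sum_{h(\lambda)\ge1}\theta^{2h(\lambda)}\varphi(u(\lambda))^2 .
$$

**Lemma 2.** *Suppose $N\ge4d^2$. Fix at most $T$ calls at no more than $m$ levels in $(0,\sigma]$, and let $\mathcal V$ be the span of their test functions. For all but at most $4dT$ indices $i$,*

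$$
\varphi(a_i)^2\le\frac{32d^4}{N^2}\,\|\varphi\|_*^2\qquad\text{for every }\varphi\in\mathcal V .
$$

*Proof.* List the levels as $s_1,\dots,s_m$, adding unused levels if necessary. Assign level $s_l$ to block $l$, and let $T_l$ be the number of calls at that level.

*Step 1: good indices.* Let $V_l\subseteq\mathbb R^N$ be spanned by the vectors

$$
\Big(f(c_j)\,e^{\langle z^{(l)},c_j\rangle/(2s_l^2)}\Big)_{j\in[N]} .
$$

Here $f$ ranges over affine functions on $\mathbb R^b$, and $z^{(l)}$ is block $l$ of an input queried at level $s_l$. Let $\Pi^l$ be the orthogonal projector onto $V_l$. Its trace is at most $(b+1)T_l$.

Call $i$ *good* if $\Pi^l_{ii}\le1/2$ for every $l$. At most $2(b+1)T\le4dT$ indices are not good. Fix a good $i$.

*Step 2: cancelling one level.* Define $e_l\in\mathbb R^N$ by $e_l(i)=1$ and

$$
e_l(j)=-\frac{\Pi^l_{ij}}{1-\Pi^l_{ii}}\exp\Big(-\frac{b-\|c_{ij}\|^2}{2s_l^2}\Big)\qquad(j\ne i).
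$$

For $v\in V_l$, the identity $(\Pi^lv)_i=v_i$ gives

$$
\sum_j e_l(j)\,e^{-\|c_{ij}\|^2/(2s_l^2)}v_j=e^{-b/(2s_l^2)}\Big(v_i-\sum_{j\ne i}\frac{\Pi^l_{ij}v_j}{1-\Pi^l_{ii}}\Big)=0 .\tag{6}
$$

A projector satisfies $\sum_{j\ne i}(\Pi^l_{ij})^2=\Pi^l_{ii}(1-\Pi^l_{ii})$. Together with (3), (4) and $s_l\le\sigma$, this yields

$$
\sum_{j\ne i}e_l(j)^2\le\frac{\Pi^l_{ii}}{1-\Pi^l_{ii}}\,e^{-b/(4\sigma^2)}\le N^{-8}.\tag{7}
$$

*Step 3: cancelling all levels.* For $\mathbf j=(j_1,\dots,j_m)$, put $e(\mathbf j)=\prod_l e_l(j_l)$. Let $\varphi$ be a test function at level $s_l$, and fix all entries of $\mathbf j$ except $j_l$. By (2),

$$
\varphi(u(i;\mathbf j))=e^{-\|c_{ij_l}\|^2/(2s_l^2)}\,v_{j_l}
$$

for some $v\in V_l$. Summing over $j_l$ first and using (6), we obtain

$$
\sum_{\mathbf j}e(\mathbf j)\,\varphi(u(i;\mathbf j))=0 .
$$

By linearity, this holds for every $\varphi\in\mathcal V$. The term $\mathbf j=(i,\dots,i)$ equals $\varphi(a_i)$. Cauchy–Schwarz and (7) now give

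$$
\varphi(a_i)^2\le d\,\|\varphi\|_*^2\sum_{\mathbf j:\,h(i;\mathbf j)\ge1}\frac{e(\mathbf j)^2}{\theta^{2h(i;\mathbf j)}}
\le d\,\|\varphi\|_*^2\Big[\big(1+\theta^{-2}N^{-8}\big)^m-1\Big].
$$

Finally, $m\theta^{-2}N^{-8}=16m^3/N^2\le1$. Since $e^x-1\le2x$ on $[0,1]$, the bracket is at most $32m^3/N^2\le32d^3/N^2$. ∎

**Proof of Theorem 1.** If $N<4d^2$, the bound exceeds one and any point mass will do. Otherwise $N\ge4$, which forces $d\ge44$ and hence $N\ge100$.

Let $\mathcal E$ be the event that every $|\xi_\lambda|\le\sqrt d$. Since $(m+2)\log N\le3d/32$,

$$
\Pr(\mathcal E^c)\le2N^{m+1}e^{-d/2}\le2/N .
$$

On $\mathcal E$, the measure $\mu_0$ is nonnegative, with total mass at most

$$
2N\big[(1+N\theta)^m-1\big]\le4mN^2\theta=1/N .
$$

Define $p$ to be $\mu_J$ normalized on $\mathcal E$, and $\delta_{a_J}$ otherwise. In both cases $p(\{a_J\})\ge1-1/N$.

At a cost of $2/N$ in probability, we may analyze the experiment in which replies are always the ratios $\mu_J(\varphi_r)/\mu_J(\varphi_0)$. Set a reply to zero if its denominator vanishes. Fix the algorithm's random seed, and record numerators and denominators in the transcript. Lemma 1 then applies.

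Let $E_i$ be the event $\|\hat x-a_i\|\le\sqrt d/3$. These events are disjoint, because $2/3<1/\sqrt2$. Let $L^{(i)}$ be the quantity $L$ for the point $a_i$, and put $\kappa=32d^4/N^2$. By Lemma 2, every transcript has at most $4dT$ indices with $L^{(i)}>\kappa$. The law $P_0$ does not depend on $i$, so

$$
\frac1N\sum_iP_{a_i}(E_i)\le\frac1N+\frac{4dT}N+\frac{3d^2}N .
$$

Adding $2/N$, using $3\le d^2$ and averaging over the seed proves the theorem. ∎

### A.2 Upper bounds

**Proof of Theorem 2.** Put $w=z/s^2$, $t=\sigma^{-2}-s^{-2}$ and $\rho(u)=\|u\|^2/2$, with $s^{-2}=0$ when $s=\infty$. Let $\nu$ be the probability measure proportional to $e^{\langle w,u\rangle-\rho(u)/\sigma^2}p(du)$. Then

$$
\mathsf D_s(z)=\frac{\mathbb E_\nu[u\,e^{t\rho}]}{\mathbb E_\nu[e^{t\rho}]},\qquad 0\le t\rho\le\frac d{2\sigma^2}.\tag{8}
$$

For $v\in\mathbb R^d$ and $r\ge0$, define

$$
A(v,r)=\log\mathbb E_\nu e^{\langle v,u\rangle-r\rho},\qquad G=\nabla_vA .
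$$

With $s_r=(\sigma^{-2}+r)^{-1/2}\le\sigma$, we have $G(v,r)=\mathsf D_{s_r}(s_r^2(w+v))$. Each value of $G$ therefore costs one permitted call.

*Part (a), truncation.* Let $P_M$ be the degree-$M$ Taylor polynomial of the exponential. For $0\le x\le d/(2\sigma^2)$,

$$
0\le1-e^{-x}P_M(x)=\Pr(\mathrm{Poisson}(x)>M)\le e^{(e-1)x-M}\le\varepsilon/4 .
$$

The probability measures proportional to $e^{t\rho}\nu$ and $P_M(t\rho)\nu$ are thus within $\varepsilon/4$ in total variation. The cube has diameter $2\sqrt d$, so replacing the exponential by $P_M$ in (8) costs at most $\varepsilon\sqrt d/2$.

The new denominator is at least one. It therefore suffices to approximate the moments

$$
\mathbb E_\nu\rho^j=(-\partial_r)^je^A\big|_{(0,0)},\qquad \mathbb E_\nu[u\rho^j]=(-\partial_r)^j(e^AG)\big|_{(0,0)}\qquad(j\le M)
$$

to arbitrary accuracy, uniformly in $p$, with the stated number of calls. Since $A(0,0)=0$, these moments are polynomials in $H(0),\dots,H^{(M)}(0)$, where

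$$
H(r)=\big(\partial_rA(0,r),\,G(0,r)\big).
$$

Every derivative of $A$ of positive order is a joint cumulant of $(u,-\rho)$ under a law on the cube. It is bounded in terms of $d$ and its order alone. All error estimates below are consequently uniform in $p$, $z$ and $s$.

*Part (a), derivatives at one level.* The function $e^A$ satisfies $\partial_re^A=-\tfrac12\Delta_ve^A$, so

$$
\partial_rA=-\tfrac12\big(\operatorname{div}_vG+\|G\|^2\big).
$$

By induction, $H(r),\dots,H^{(k-1)}(r)$ are polynomials in the $v$-derivatives of $G$ at $(0,r)$ of order at most $2k-1$.

Query $G(\cdot,r)$ on the grid $\{\eta'\beta:\beta\in\mathbb Z_{\ge0}^d,\ |\beta|\le2k\}$. Its $\binom{d+2k}{2k}$ points determine a unique interpolating polynomial of total degree at most $2k$. Interpolation reproduces the Taylor polynomial of that degree, and the remainder is $O(\eta'^{\,2k+1})$ on the grid. After rescaling, the required derivatives of the interpolant have error $O(\eta')$.

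*Part (a), combining levels.* Do this at $r=0,\eta,\dots,(m-1)\eta$. Form the Hermite interpolant of $H$ with $k$ conditions at each node. It has degree less than $mk$ and reproduces the Taylor polynomial of $H$ of degree $mk-1$.

In the variable $r/\eta$, all interpolation data of the Taylor remainder are $O(\eta^{mk})$. With exact data, the $j$-th derivative at zero thus has error $O(\eta^{mk-j})$. This is $O(\eta)$ for $j\le M\le mk-1$. Choosing first $\eta$ and then $\eta'$ small enough proves (a).

*Part (b).* Write $Z(v)=e^{A(v,0)}$ and $G(v)=G(v,0)$. Let $g\sim\mathcal N(0,tI)$ and $W=\mathbb E_\nu e^{t\rho}$. Gaussian integration gives

$$
\mathbb EZ(g)=W,\qquad \mathbb E[Z(g)G(g)]=W\,\mathsf D_s(z),\qquad \mathbb EZ(g)^2=\mathbb E_{\nu\otimes\nu}e^{t\|u+u'\|^2/2}\le e^{d/\sigma^2}W^2 .
$$

Draw $S=\lceil400e^{d/\sigma^2}/\varepsilon^2\rceil$ independent copies $g_j$. By Chebyshev's inequality, except with probability $(4+64\varepsilon^{-2})e^{d/\sigma^2}/S\le0.17$,

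$$
\frac1S\sum_jZ(g_j)\ge\frac W2,\qquad\Big\|\frac1S\sum_jZ(g_j)\big(G(g_j)-\mathsf D_s(z)\big)\Big\|\le\frac{W\varepsilon\sqrt d}4 .
$$

The average of the $G(g_j)$ with weights proportional to $Z(g_j)$ then has error at most $\varepsilon\sqrt d/2$.

It remains to compute the weights. Since $t\le1$, Gaussian concentration shows that, except with probability $0.1$, every $\|g_j\|$ is at most

$$
\Gamma=\sqrt d+\sqrt{2\log(10S)}=O\big(\sqrt{d+\log(1/\varepsilon)}\big).
$$

In $\log Z(g_j)=\int_0^1\langle g_j,G(xg_j)\rangle\,dx$, the integrand is nondecreasing and bounded in absolute value by $\Gamma\sqrt d$. Use a right Riemann sum with $B=\lceil64\Gamma\sqrt d/\varepsilon\rceil$ points. If replies have error at most $\zeta\le\varepsilon/(32\Gamma)$, the sum has error at most $\Gamma(2\sqrt d/B+\zeta)\le\varepsilon/16$.

Each normalized weight then changes by a factor between $e^{-\varepsilon/8}$ and $e^{\varepsilon/8}$. The weighted average moves by at most $(e^{\varepsilon/8}-1)\sqrt d+\zeta\le\varepsilon\sqrt d/2$. The algorithm makes $SB$ calls and fails with probability at most $0.27$. ∎

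**Proof of Corollary 1.** At least one call is needed. Theorem 1 therefore gives $2dT^*\ge T^*+d\ge N/(6d)$. The lower bound follows from $N\ge\frac12e^{d/(64m\sigma^2)}$.

The mean of $p$ is within $0.02\sqrt d$ of $a$, so we may apply Theorem 2 with $s=\infty$ and $\varepsilon=1/4$. Part (b) gives the first term in the minimum. In part (a),

$$
\max\Big\{1,\frac d{m\sigma^2}\Big\}\le k\le\frac d{m\sigma^2}+6,\qquad
\log\binom{d+2k}{2k}\le2k\big(1+\log(1+\min\{d,m\sigma^2\})\big),
$$

which gives the second. ∎

### A.3 Finite precision and SGPnP

**Proof of Theorem 3.** Use the vectors of Section 3.2 with $m=1$, so that $b=d$ and $\|c_i-c_j\|\ge\sqrt d$ for $i\ne j$. Let $\mu_0=N^{-3}\sum_{i\ne j}\delta_{c_{ij}}$, which has mass at most $1/N$. Let $p_i$ be proportional to $\delta_{c_i}+\mu_0$. Write $\mathsf D^i$ for the denoiser of $p_i$, and $\mathsf D^0$ for that of the normalized $\mu_0$.

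Let $I(z)$ be the least index maximizing $\langle z,c_j\rangle$. If $j=I(z)\ne i$ and $s\le\sigma$, then

$$
\frac{\varphi_0(c_{ij})}{\varphi_0(c_i)}=\exp\Big(\frac{\langle z,c_j-c_i\rangle+d-\|c_{ij}\|^2}{2s^2}\Big)\ge e^{d/(8\sigma^2)}\ge N^4 .
$$

The posterior weight of $c_i$ is then at most $1/N$, so

$$
\|\mathsf D^i_s(z)-\mathsf D^0_s(z)\|\le2\sqrt d/N\qquad\text{whenever }I(z)\ne i,\ s\le\sigma .\tag{9}
$$

Let the approximate denoiser for $p_i$ return $\mathsf D^0_s(z)$ when $I(z)\ne i$, and $\mathsf D_s^i(z)$ otherwise.

As in [8], we compare with a reference run. Fix the random seed and run the algorithm on $\mathsf D^0$, producing inputs $z_1,\dots,z_T$. The run on $p_J$ is identical unless $J\in\{I(z_1),\dots,I(z_T)\}$. The reference output is within $\sqrt d/3$ of at most one candidate. At most $T+1$ values of $J$ can therefore lead to success. ∎

**Proof of Theorem 4.** *Part (a).* Fix $i$. Let $x_k$ and $x_k^0$ follow (1) with $\mathsf D^i$ and $\mathsf D^0$, and let $z_k$ and $z_k^0$ be their denoiser inputs. At each step, couple these two Gaussian inputs maximally given the past.

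Suppose that $z_t=z_t^0$ and $I(z_t^0)\ne i$ for all $t<k$. The updates are convex combinations, so (9) gives $\|x_k-x_k^0\|\le2\sqrt d/N$. By Pinsker's inequality, the next inputs differ with probability at most

$$
\frac{\|x_k-x_k^0\|}{2s_0}\le\frac{\sqrt d}{Ns_0}.
$$

Apart from an event of probability $K\sqrt d/(Ns_0)$, success on $p_i$ thus implies

$$
i\in\{I(z_0^0),\dots,I(z_{K-1}^0)\}\qquad\text{or}\qquad\|x_K^0-c_i\|\le\frac{\sqrt d}3+\frac{2\sqrt d}N<\frac{\sqrt d}2 .
$$

The law of the reference run does not depend on $i$, and each such run satisfies this condition for at most $K+1$ indices. Averaging over $i$ proves (a).

*Part (b).* Let $s$ be the common level at step $k$, and put $z=x_k+sn_k$. The posterior mass outside $a$ is at most

$$
\frac1{1-\alpha}\int_{u\ne a}\exp\Big(\frac{\langle z-a,u-a\rangle-\|u-a\|^2/2}{s^2}\Big)\,dp(u).
$$

The expectation of the integrand over $n_k$ is $\exp(\langle x_k-a,u-a\rangle/s^2)$. If $\|x_k-a\|\le q^k\sqrt d$, this is at most $e^2$, and hence

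$$
\mathbb E_{n_k}\|\mathsf D_s(z)-a\|\le\frac{2e^2\alpha\sqrt d}{1-\alpha}.
$$

By Markov's inequality, $\|\mathsf D_s(z)-a\|\le q^k\sqrt d/2$ except with probability $30\alpha q^{-k}$. In that case

$$
\|x_{k+1}-a\|\le(1-\tau+\tau/2)\,q^k\sqrt d=q^{k+1}\sqrt d .
$$

The induction starts because $\|x_0-a\|\le\sqrt d$. The failure probabilities sum to at most $60\alpha/(\tau q^K)$. ∎

## Appendix B: Relation to Prior Work

The closest earlier lower bounds are those of [8–10], which count calls to a diffusion denoiser and, in [8, 9], distinct noise levels.

| | Sampling lower bounds [8–10] | Theorem 1 |
|---|---|---|
| Oracle | May have errors | Known to be exact |
| Noise range | Reaches high noise | Capped at $\sigma\ge1$ |
| What hides the signal | Permitted score error | Random weights on midpoints |
| Levels needed for a polynomial budget | $\widetilde\Omega(\sqrt d)$ | $\Omega(d/(\sigma^2\log d))$ |

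Wang and Zhang [9] ask whether scores known to be exact can force a sampler to visit many levels. Theorem 1 shows that they can under a noise cap. It does not answer their question without one, since our examples are easy at high noise.
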